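\documentclass[a4paper,10pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dD}{\mathbb{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\g}{\gamma}
\newcommand{\Om}{\Omega}
\newcommand{\ot}{\otimes}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\one}{\mathbf{1}}

\title[Gaussian rotations and Wiener-It\^o chaos]{Gaussian rotations and
Wiener-It\^o chaos in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the Wiener-It\^o isomorphism theorem of Maas, for
every real Banach space, every order of chaos and all $1\leq p<\infty$. His
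two-sided estimates for multiple stochastic integrals and for the Malliavin
derivative on a fixed chaos are obtained as well. The proof uses neither
decoupling nor the Kahane-Khintchine inequalities. Their place is taken by an
elementary inequality for trigonometric polynomials in one variable, which is
applied along the Maurey-Pisier rotation of two Gaussian vectors.
\end{abstract}

\maketitle

\section{Introduction}

The Wiener-It\^o isometry \cite{It51,Nu06} identifies the $m$-th Gaussian
chaos $\cH_m$ over a real separable Hilbert space $H$ with the $m$-th
symmetric tensor power of $H$. For random variables with values in a real
Banach space $E$, Hilbert tensor norms have to give way to
$\g$-radonifying norms. This is familiar from stochastic integration
\cite{vNW05}, and it is the starting point of the vector-valued Malliavin
calculus in \cite{Ma10,PV}.

Maas \cite[Theorem 3.2]{Ma10} proved that the Wiener-It\^o isometry $\Phi_m$
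induces an isomorphism from the space $\g^{\odot m}(H,E)$ of symmetric
radonifying operators onto the $E$-valued chaos $\cH_m(E)$, with
\begin{equation}\label{eq:main}
 \|(\Phi_m\ot I)T\|_{L^p(\Om;E)}\eqsim_{m,p}\|T\|_{\g^m(H,E)},
 \qquad m\geq1,\quad 1\leq p<\infty.
\end{equation}
No condition is imposed on $E$, and the constants do not depend on it. The
purpose of this note is to give a simpler proof of this theorem in the same
generality.

The proof in \cite{Ma10} quotes two results. The Kahane-Khintchine
inequalities serve to change the exponent. A decoupling theorem, which for
$p=2$ already contains \eqref{eq:main}, does the rest. For polynomials without
repeated indices, decoupling is due to McConnell and Taqqu \cite{MT87} and to
Kwapie\'n \cite{Kw87}, whose argument uses polarisation and conditioning on
$m$ independent copies. For Hermite polynomials see Arcones and Gin\'e
\cite{AG93} and \cite[Theorem 4.2.7]{dlPG99}. Repeated indices call for an
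additional step: one either approximates by polynomials without repeated
indices in many more variables, or identifies the relevant conditional
expectations as Hermite polynomials. A later treatment based on decoupling is
that of Adamczak, Lata{\l}a and Meller \cite[Proposition 2.11]{ALM21}, on which
recent work such as \cite{Zh26} relies.

Our proof needs none of these steps. Let $X,Y$ be independent standard Gaussian
vectors and let $f$ be an $E$-valued polynomial of degree at most $m$. Then
$$\phi(\theta)=f(X\cos\theta+Y\sin\theta)$$
is a trigonometric polynomial of degree at most $m$, and its values at
$\theta$ and $\theta+\pi/2$ are independent. A compactness argument in
dimension $2m+1$ bounds both $\|\phi(0)\|^2$ and $\|\phi'(0)\|^2$ by a multiple
of the average of $\|\phi(\theta)\|\,\|\phi(\theta+\pi/2)\|$. The first bound
shows that all moments of $f(X)$ are comparable. The second, together with the
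fundamental theorem of calculus, shows that a centred polynomial and its
gradient have comparable norms. Differentiating an element of the $m$-th chaos
$m$ times leaves a multiple of $T$, and \eqref{eq:main} follows.

Several of these ideas are borrowed. The rotation, and the lower bound in
Proposition \ref{prop:rot}(ii) with its proof, are due to Maurey and Pisier
\cite{Pi86}. Eskenazis and Ivanisvili \cite[Theorem 9]{EI20} bound the gradient
of a scalar polynomial by applying Bernstein's inequality to the same function
$\phi$. For related vector-valued estimates see O'Donnell and Zhao
\cite[Theorem 2.9]{OZ} and \cite[Section 4]{CMS}. The equivalence of moments
goes back to Borell \cite{Bo84}, and the idea of gaining integrability from the
independence of a rotated pair to Fernique \cite{Fe70}. Inequalities of
Maurey-Pisier type are iterated along higher derivatives by Adamczak and Wolff
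\cite{AW15}, and Wang \cite{Wa26} combines Poincar\'e inequalities with gradient
bounds for polynomials to compare Hilbert space valued Sobolev norms. Finally,
Maas himself lowers the degree one step at a time in
\cite[Theorem 6.11]{Ma10}. There each step uses Meyer's inequalities, so that
$E$ has to be a UMD space and $p>1$. What we add is the product inequality of
Lemma \ref{lem:trig}, which delivers the change of exponent and the gradient
bound at once, and the resulting proof of \eqref{eq:main}. We have not seen
these elsewhere.

All the analysis is contained in Section \ref{subsec:rot}, and the isomorphism
theorem is proved in Section \ref{sec:chaos}. In Sections \ref{sec:int} and
\ref{sec:der} we recover the other two theorems which \cite{Ma10} derives from
decoupling, on multiple integrals and on the Malliavin derivative. In Section
\ref{sec:dec} the $L^p$-form of Gaussian decoupling is obtained as a
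by-product. The results of \cite{Ma10} on the Ornstein-Uhlenbeck operator in
UMD spaces are not considered here.

\section{Preliminaries}\label{sec:prel}

All spaces are real. We write $\|\cdot\|_p$ for the $L^p$-norm of a random
variable with values in a Banach space. The notation $A\eqsim_{m,p}B$ means
that $c^{-1}A\leq B\leq cA$ with a constant $c$ depending only on $m$ and $p$,
and similarly for other subscripts. Auxiliary Gaussian variables may be defined
on an extension of the given probability space.

\subsection{Gaussian rotations}\label{subsec:rot}

By an $E$-valued (trigonometric) polynomial of degree at most $m$ we mean a
finite sum of real (trigonometric) polynomials of degree at most $m$, each
multiplied by a vector of $E$.

\begin{lem}\label{lem:trig}
For each $m\geq0$ there is a constant $C_m>0$ such that every trigonometric
polynomial $\phi$ of degree at most $m$, with values in any Banach space $E$,
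satisfies
$$\max\{\|\phi(0)\|,\|\phi'(0)\|\}^2\leq
 C_m^2\int_0^{2\pi}\|\phi(\theta)\|\,\|\phi(\theta+\tfrac\pi2)\|
 \,\frac{d\theta}{2\pi}.$$
\end{lem}

\begin{proof}
Let $E=\R$. The left-hand side and the integral are continuous functions of
$\phi$, homogeneous of degree $2$, on a space of dimension $2m+1$. If
$\phi\neq0$, then $\phi$ has finitely many zeros in a period, so the integral
is positive. By compactness of the unit sphere the quotient is bounded. For
general $E$, apply the scalar inequality to $\langle\phi,x^*\rangle$ and take
the supremum over $\|x^*\|\leq1$.
\end{proof}

For a polynomial $f:\R^n\to E$ we write $f'(t)y=\sum_{j=1}^n y_j\partial_jf(t)$.

\begin{prop}\label{prop:rot}
Let $E$ be a Banach space, let $f:\R^n\to E$ be a polynomial of degree at most
$m$, and let $X,Y$ be independent standard Gaussian vectors in $\R^n$. For
$1\leq p,q<\infty$ we have
\begin{enumerate}[(i)]
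\item $\|f(X)\|_p\eqsim_{m,p,q}\|f(X)\|_q$;
\item $\frac2\pi\|f(X)-\E f(X)\|_p\leq\|f'(X)Y\|_p\leq C_m\|f(X)\|_p$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $X_\theta=X\cos\theta+Y\sin\theta$. By rotation invariance,
$(X_\theta,X_{\theta+\pi/2})$ has the same law as $(X,Y)$ for every $\theta$.
At each sample point, $\phi(\theta)=f(X_\theta)$ is a trigonometric polynomial
of degree at most $m$, and $\phi'(\theta)=f'(X_\theta)X_{\theta+\pi/2}$.

Take $L^p$-norms in Lemma \ref{lem:trig}. The two factors under the integral
are independent copies of $\|f(X)\|$, so their product has $L^p$-norm
$\|f(X)\|_p^2$. Hence, by Minkowski's inequality,
$$\max\{\|f(X)\|_{2p},\|f'(X)Y\|_{2p}\}\leq C_m\|f(X)\|_p.$$
In particular $\|f(X)\|_{2^k}\leq C_m^k\|f(X)\|_1$ for all $k\geq1$. Since
$L^p$-norms increase with $p$, this proves (i) and the upper bound in (ii). For
the lower bound, Jensen's inequality gives
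$$\|f(X)-\E f(X)\|_p\leq\|f(X)-f(Y)\|_p
 \leq\int_0^{\pi/2}\|\phi'(\theta)\|_p\,d\theta=\frac\pi2\|f'(X)Y\|_p.$$
\end{proof}

\subsection{Radonifying operators}\label{subsec:gamma}

This subsection fixes notation; see \cite{Ma10,vN} for background. Let $H$ be a
separable Hilbert space with orthonormal basis $(u_j)$, and let $(\g_j)$,
$(\g_j^{(1)})$, $(\g_j^{(2)}),\ldots$ be independent sequences of independent
standard Gaussian variables. The Banach space $\g(H,E)$ consists of the bounded
operators $T:H\to E$ for which $\sum_j\g_jTu_j$ converges in $L^2$, and
$$\|T\|_{\g(H,E)}=\Big\|\sum_j\g_jTu_j\Big\|_2.$$
We put $\g^0(H,E)=E$ and $\g^{m+1}(H,E)=\g(H,\g^m(H,E))$, and regard the
elements of $\g^m(H,E)$ as $m$-linear maps from $H^m$ to $E$.

For $\bi=(i_1,\ldots,i_m)$ let $u_\bi=u_{i_1}\ot\cdots\ot u_{i_m}$, and let
$[n]=\{1,\ldots,n\}$. We call
\begin{equation}\label{eq:elem}
 T=\sum_{\bi\in[n]^m}u_\bi\ot x_\bi,\qquad x_\bi\in E,
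\end{equation}
an \emph{elementary} operator. Truncating the defining series and using
induction on $m$, one sees that these are dense in $\g^m(H,E)$. By Fubini's
theorem,
\begin{equation}\label{eq:norm}
 \|T\|_{\g^m(H,E)}=
 \Big\|\sum_{\bi\in[n]^m}\g^{(1)}_{i_1}\cdots\g^{(m)}_{i_m}x_\bi\Big\|_2.
\end{equation}
Thus permutations of the $m$ arguments act isometrically, and their average
$P_s$ is a contractive projection on $\g^m(H,E)$. Its range is the space
$\g^{\odot m}(H,E)$ of symmetric operators. The symmetric elementary operators
are dense in it. They are the operators \eqref{eq:elem} for which $x_\bi$ is
invariant under permutations of $\bi$.

The gradient of a polynomial $f:\R^n\to E$, where $n\leq\dim H$, is the
polynomial
$$\nabla f=\sum_{j=1}^nu_j\ot\partial_jf:\R^n\to\g(H,E).$$
By the definition of the $\g$-norm, $\|\nabla f(X)\|_2=\|f'(X)Y\|_2$. So
Proposition \ref{prop:rot}(ii) gives
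\begin{equation}\label{eq:step}
 \|f(X)\|_2\eqsim_m\|\nabla f(X)\|_2
 \qquad\text{if }\deg f\leq m\text{ and }\E f(X)=0.
\end{equation}

\section{The Wiener-It\^o isomorphism in Banach spaces}\label{sec:chaos}

From now on $W:H\to L^2(\Om)$ is an isonormal Gaussian process, $\g_j=W(u_j)$
and $\g=(\g_j)$. Let $\He_k$ be the monic Hermite polynomial of degree $k$, so
that
\begin{equation}\label{eq:herm}
 \He_k'=k\,\He_{k-1},\qquad \E\,\He_k(\g_1)=0,\qquad k\geq1.
\end{equation}
For $\bi=(i_1,\ldots,i_m)$ let $j(\bi)$ be the number of entries equal to $j$,
and put
$$\He_\bi(t)=\prod_j\He_{j(\bi)}(t_j)
 =t_{i_1}\cdots t_{i_m}+\text{terms of lower degree}.$$
The $m$-th chaos $\cH_m$ is the closed span in $L^2(\Om)$ of the variables
$\He_\bi(\g)$ with $\bi$ of length $m$, and the scalar Wiener-It\^o isometry is
given by
$$\Phi_m:P_su_\bi\mapsto(m!)^{-1/2}\He_\bi(\g);$$
see \cite[Section 1.1.1]{Nu06}. This is the map $\Phi_m$ of \cite{Ma10}, where
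the polynomials $\He_k/k!$ are used.

Let $\cH_m^0(E)$ be the linear span of the variables $\He_\bi(\g)x$, with $\bi$
of length $m$ and $x\in E$. The $E$-valued chaos $\cH_m(E)$ is the closure in
$L^2(\Om;E)$ of $\cH_m\ot E$, or equivalently of $\cH_m^0(E)$. By Proposition
\ref{prop:rot}(i), a sequence in $\cH_m^0(E)$ which converges in one
$L^p$-norm converges in all of them, necessarily to the same limit. Therefore
$\cH_m(E)$ is the closure of $\cH_m^0(E)$ in $L^p(\Om;E)$ for every
$1\leq p<\infty$.

We can now prove the main result, which is \cite[Theorem 3.2]{Ma10}.

\begin{thm}\label{thm:WI}
Let $E$ be a Banach space, $m\geq1$ and $1\leq p<\infty$. Then $\Phi_m\ot I$
extends from the symmetric elementary operators to an isomorphism of
$\g^{\odot m}(H,E)$ onto the closed subspace $\cH_m(E)$ of $L^p(\Om;E)$, and
$$\|(\Phi_m\ot I)T\|_{L^p(\Om;E)}\eqsim_{m,p}\|T\|_{\g^m(H,E)},
 \qquad T\in\g^{\odot m}(H,E).$$
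\end{thm}

\begin{proof}
Let $T$ be symmetric and of the form \eqref{eq:elem}. Then
$(\Phi_m\ot I)T=f(X)$, where
$$X=(\g_1,\ldots,\g_n),\qquad f=(m!)^{-1/2}\sum_{\bi\in[n]^m}\He_\bi\,x_\bi.$$
By \eqref{eq:herm}, a partial derivative of $\He_\bi$ of order $k<m$ is a
multiple of a product of Hermite polynomials in distinct variables, of total
degree $m-k\geq1$. It therefore has Gaussian mean zero. Derivatives of order
$m$ see only the leading terms $t_{i_1}\cdots t_{i_m}$. As the coefficients are
symmetric, we obtain
$$\E\nabla^kf(X)=0\quad(0\leq k<m),\qquad \nabla^mf=(m!)^{1/2}\,T.$$
Now use Proposition \ref{prop:rot}(i), and then \eqref{eq:step} for the
$\g^k(H,E)$-valued polynomials $\nabla^kf$, $k=0,\ldots,m-1$:
$$\|f(X)\|_p\eqsim_{m,p}\|f(X)\|_2\eqsim_m\|\nabla f(X)\|_2\eqsim_m\cdots
 \eqsim_m\|\nabla^mf(X)\|_2.$$
The last norm equals $(m!)^{1/2}\|T\|_{\g^m(H,E)}$. So the estimate holds on a
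dense subspace of $\g^{\odot m}(H,E)$, which $\Phi_m\ot I$ maps onto
$\cH_m^0(E)$. Passing to the closures completes the proof.
\end{proof}

\begin{rem}
The constants can be made explicit. Write a non-zero real trigonometric
polynomial of degree at most $m$ as $\phi(\theta)=e^{-im\theta}P(e^{i\theta})$
with $\deg P\leq2m$. Factorising $P$ and using Jensen's formula gives
$$\sup|\phi|\leq4^m\exp\int_0^{2\pi}\log|\phi(\theta)|\,\frac{d\theta}{2\pi}.$$
By the inequality of arithmetic and geometric means and Bernstein's inequality
$|\phi'(0)|\leq m\sup|\phi|$, one may then take $C_m=m4^m$ for $m\geq1$. The
resulting dependence on $m$ is worse than that of Kwapie\'n's Gaussian
decoupling constants \cite{Kw87}.
\end{rem}

\section{Multiple stochastic integrals in Banach spaces}\label{sec:int}

Suppose in this section that the separable space $H$ is $L^2(M,\mu)$, with
$\mu$ non-atomic and $\sigma$-finite. Let $\cE_m(E)$ be the span of the
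functions $\one_{A_1\times\cdots\times A_m}\,x$, where $x\in E$ and the sets
$A_k$ are pairwise disjoint and of finite measure. The multiple integral is the
linear map on $\cE_m(E)$ determined by
$$I_m(\one_{A_1\times\cdots\times A_m}\,x)=W(\one_{A_1})\cdots W(\one_{A_m})\,x.$$
A function on $M^m$ is identified with the $m$-linear map obtained by
integrating it against $h_1\ot\cdots\ot h_m$. Then $P_s$ is the usual
symmetrisation of functions.

We use the following facts from the scalar theory \cite{It51},
\cite[Section 1.1.2]{Nu06}: the space $\cE_m(\R)$ is dense in $L^2(M^m)$, the
scalar integral extends to a bounded operator $I_m:L^2(M^m)\to L^2(\Om)$, and
$I_mu_\bi=\He_\bi(\g)$. With these, \cite[Theorem 4.2]{Ma10} requires no
further estimate.

\begin{thm}\label{thm:int}
Let $E$ be a Banach space, $m\geq1$ and $1\leq p<\infty$. The map $I_m$ on
$\cE_m(E)$ has a unique bounded extension
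$I_m:\g^m(L^2(M),E)\to L^p(\Om;E)$. Its range is $\cH_m(E)$, and for every
$F\in\g^m(L^2(M),E)$ we have $I_mF=I_mP_sF$ and
$$\|I_mF\|_{L^p(\Om;E)}\eqsim_{m,p}\|P_sF\|_{\g^m(L^2(M),E)}
 \leq\|F\|_{\g^m(L^2(M),E)}.$$
\end{thm}

\begin{proof}
By Theorem \ref{thm:WI}, the operator $J=(m!)^{1/2}(\Phi_m\ot I)P_s$ has the
stated range and satisfies the stated identity and estimates. If $x\in E$ and
$g$ is a finite linear combination of the $u_\bi$, then
$$\|gx\|_{\g^m(L^2(M),E)}=\|g\|_{L^2(M^m)}\|x\|,\qquad J(gx)=(I_mg)x,$$
by \eqref{eq:norm} and the definition of $\Phi_m$. By continuity both
identities hold for all $g\in L^2(M^m)$. The second shows that $J$ agrees with
$I_m$ on $\cE_m(E)$. The first shows that the closure of $\cE_m(E)$ contains
every elementary operator, so the extension is unique.
\end{proof}

\section{The Malliavin derivative on a chaos}\label{sec:der}

Let $\varphi:\R^n\to\R$ be smooth, with all derivatives of polynomial growth,
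and let $h_1,\ldots,h_n\in H$ and $x\in E$. The Malliavin derivative is defined
by linearity from
$$D\big(\varphi(W(h_1),\ldots,W(h_n))\,x\big)
 =\sum_{j=1}^n\partial_j\varphi(W(h_1),\ldots,W(h_n))\,h_j\ot x.$$
It is closable from $L^p(\Om;E)$ to $L^p(\Om;\g(H,E))$ for $1\leq p<\infty$, as
one sees from the scalar case \cite[Proposition 1.2.1]{Nu06} by applying
functionals in $E^*$. We keep the symbol $D$ for the closure and write
$\dD^{1,p}(\Om;E)$ for its domain. The following result,
\cite[Theorem 5.3]{Ma10}, is a single step of the chain in the proof of Theorem
\ref{thm:WI}.

\begin{thm}\label{thm:der}
Let $E$ be a Banach space, $m\geq1$ and $1\leq p<\infty$. Every $F\in\cH_m(E)$
belongs to $\dD^{1,p}(\Om;E)$, its derivative $DF$ belongs to
$\cH_{m-1}(\g(H,E))$, and
$$\|DF\|_{L^p(\Om;\g(H,E))}\eqsim_{m,p}\|F\|_{L^p(\Om;E)}.$$
\end{thm}

\begin{proof}
Let $F=f(X)\in\cH_m^0(E)$, with $X=(\g_1,\ldots,\g_n)$. By \eqref{eq:herm} we
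have $\E F=0$ and $DF=\nabla f(X)\in\cH_{m-1}^0(\g(H,E))$. Proposition
\ref{prop:rot}(i) and \eqref{eq:step} give
$$\|DF\|_p\eqsim_{m,p}\|DF\|_2\eqsim_m\|F\|_2\eqsim_{m,p}\|F\|_p.$$
A general $F\in\cH_m(E)$ is the $L^p$-limit of a sequence $(F_k)$ in
$\cH_m^0(E)$. By the estimate, $(DF_k)$ converges in $L^p$ to an element of
$\cH_{m-1}(\g(H,E))$. Since $D$ is closed, all assertions pass to the limit.
\end{proof}

\section{Decoupling}\label{sec:dec}

We finish by deducing Gaussian decoupling from Proposition \ref{prop:rot}, in
the form of \cite[Proposition 2.11]{ALM21}. Here $f^{(k)}(t)$ denotes the $k$-th
derivative of $f$ at $t$, viewed as a $k$-linear map. Note that the constants
do not depend on $p$.

\begin{thm}\label{thm:dec}
Let $E$ be a Banach space, let $f:\R^n\to E$ be a polynomial of degree at most
$m$, and let $X,Y_1,Y_2,\ldots$ be independent standard Gaussian vectors in
$\R^n$. Put $A_k=\E f^{(k)}(X)$. For $1\leq p<\infty$ we have
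$$\|f(X)\|_p\eqsim_m\sum_{k=0}^m\|A_k(Y_1,\ldots,Y_k)\|_p.$$
\end{thm}

\begin{proof}
By Proposition \ref{prop:rot}(ii), every Banach space valued polynomial $g$ of
degree at most $m$ satisfies
$$\|g(X)\|_p\eqsim_m\|\E g(X)\|+\|g'(X)Y\|_p.$$
Apply this to $g(t)=f^{(k)}(t)(Y_1,\ldots,Y_k)$, regarded as a polynomial in $t$
with values in an $E$-valued $L^p$-space. With
$a_k=\|f^{(k)}(X)(Y_1,\ldots,Y_k)\|_p$, Fubini's theorem gives
$$a_k\eqsim_m\|A_k(Y_1,\ldots,Y_k)\|_p+a_{k+1},\qquad k=0,\ldots,m.$$
Since $a_0=\|f(X)\|_p$ and $a_{m+1}=0$, the result follows.
\end{proof}

\begin{rem}
If $f=\sum_{\bi\in[n]^m}\He_\bi\,x_\bi$ with symmetric coefficients, only the
term $k=m$ remains, and we obtain
$$\Big\|\sum_{\bi\in[n]^m}\He_\bi(\g)x_\bi\Big\|_p\eqsim_m
 \Big\|\sum_{\bi\in[n]^m}\g^{(1)}_{i_1}\cdots\g^{(m)}_{i_m}x_\bi\Big\|_p.$$
This is the inequality that \cite{Ma10} quotes for general $E$, and reproves in
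Theorem 6.11 for UMD spaces and $1<p<\infty$. The quoted decoupling theorem
also compares tail probabilities. That statement is not needed for the results
above, and we do not prove it.
\end{rem}

\end{document}
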